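# A SHORT PROOF OF THE ORACLE PROPERTY OF THE ADAPTIVE LASSO IN ARDL MODELS WITH GARCH INNOVATIONS

Claude

*Autonomous unpublished manuscript*

**JEL:** C22.

**Keywords:** adaptive LASSO, ARDL, GARCH, sign consistency, oracle property, strong mixing.

**Abstract:** We give a short proof of the theorem of Medeiros and Mendes that the adaptive LASSO, started from the LASSO, is sign consistent and oracle efficient in high-dimensional ARDL models with conditionally heteroskedastic errors. The proof rests on two lemmas and quotes only Burkholder's inequality and the basic inequality for strongly mixing variables. With at least four moments, the original rate conditions are unchanged. With fewer, we show that the original statement is false and prove a corrected one by the same argument. We also show that the two innovation sequences must be taken to be jointly mixing, as they are in the original proof.

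## 1. Introduction

We study variable selection in sparse autoregressive distributed lag (ARDL) models in which the candidate regressors may outnumber the observations and the errors have only finitely many moments. The estimator is the adaptive LASSO (adaLASSO) of Zou (2006), with weights taken from the LASSO of Tibshirani (1996).

Medeiros and Mendes (2017), henceforth MM, show that this estimator recovers the signs of the coefficients and is asymptotically equivalent to least squares on the relevant regressors. Their proof uses eight lemmas and the triplex inequality of Jiang (2009) to check a list of high-level conditions. It then invokes a LASSO oracle inequality and four results of Medeiros and Mendes (2016), which contain the selection and efficiency arguments.

We replace all of this by two observations. First, a product of two innovations forgets the past at a rate that does not depend on the lag between them. The sample Gram matrix can therefore be bounded term by term, without truncating either the filters or the tails. Second, the usual error bound for a weighted LASSO also bounds the gradient of the loss at the solution, so every coefficient with a larger penalty must vanish. One lemma, used twice, thus covers both stages. There is no candidate solution to construct, no irrepresentable condition to check, and no uniqueness argument.

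We know of no other proof of MM's theorem, but several papers are close. Zhou et al. (2009) and Kock and Callot (2015) prove selection consistency of the two-stage estimator under Gaussian errors, the former through a weighted irrepresentable condition. Masini et al. (2022) bound the LASSO error under sub-Weibull tails, and Adamek et al. (2023) do so under near-epoch dependence. Closest to our probability bound are Mendes and Lopes (2023), who also reduce autocovariances to lagged products of innovations and note that these are mixingales. They work with sub-Weibull tails, a Beveridge–Nelson decomposition and a triplex inequality.

The individual devices we use are known. The cone argument follows Bickel et al. (2009), and the comparison of sample and population Gram matrices follows van de Geer and Bühlmann (2009). Weighted LASSO bounds are combined with first-order conditions in van de Geer et al. (2011) and applied recursively in Huang and Zhang (2012). Telescoping into martingale differences is as in McLeish (1975) and Hansen (1991). Splitting a product at its largest time gap is also standard; see Doukhan and Louhichi (1999).

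Section 2 describes the model and Section 3 states the theorem. Section 4 gives two counterexamples, and Section 5 concludes. Appendices A–C contain the complete proof of the theorem, and Appendix D verifies the counterexamples.

## 2. Model and Main Assumptions

Let $\{y_t\}$ be the stationary solution of

$$
y_t=\sum_{i=1}^p\phi_{0i}y_{t-i}+\sum_{i=0}^q\theta_{0i}'z_{t-i}+\varepsilon_t=\beta_0'x_t+\varepsilon_t,\qquad z_t=\sum_{j=0}^\infty\Psi_j\eta_{t-j}\in\mathbb R^{d_z}. \tag{1}
$$

Here $p,d_z\ge1$, and $x_t$ has $n=p+(q+1)d_z$ coordinates.

We write $|\cdot|_r$ for the $\ell_r$ norm of a vector, $|\cdot|_\infty$ for the largest absolute entry of a vector or matrix, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. For any exponent $r$, put $\bar r=\min(r,2)$. Let $e_t=(\eta_t',\varepsilon_t)'$, $\mathcal F_t=\sigma(e_i:i\le t)$, $\mathbb E_t=\mathbb E(\cdot\mid\mathcal F_t)$, and

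$$
\alpha_m=\sup\big\{|\Pr(A\cap B)-\Pr(A)\Pr(B)|:\ t\in\mathbb Z,\ A\in\mathcal F_{t-m},\ B\in\sigma(e_i:i\ge t)\big\}.
$$

**Assumption (Data Generating Process).** *The model may change with the sample size $T$. The following hold for some $d\ge1$, with constants that do not depend on $T$.*

*(A1) The polynomial $\phi(z)=1-\sum_i\phi_{0i}z^i$ has no zero with $|z|\le1$, and $1/\phi(z)=\sum_j\gamma_jz^j$ with $\sum_j|\gamma_j|\le\zeta_0$.*

*(A2) The process $\{\eta_t\}$ is centered and strictly stationary, $\|b'\eta_0\|_{2d}\le\sigma_0|b|_2$ for all $b$, and $\sum_j\|\Psi_j\|_{\rm op}\le\kappa_0$.*

*(A3) The process $\{\varepsilon_t\}$ is strictly stationary, $\|\varepsilon_0\|_{2d}\le\sigma_0$, and $\mathbb E(\varepsilon_t\mid\mathcal F_{t-1},\eta_t)=0$. Moreover, $\alpha_m\le C\alpha^m$ for some $0<\alpha<1$.*

*(A4) For each $i\ge1$, $\mathbb E(\eta_t\varepsilon_{t-i})$ is the same for all $t$.*

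*(A5) The support $S$ of $\beta_0$ has $s\ge1$ elements, $\min_{j\in S}|\beta_{0j}|\ge\beta_{\min}$, and $\sum_i|\theta_{0i}|_2\le\tilde\theta$. Both $s$ and $\beta_{\min}$ may vary with $T$.*

*(A6) All eigenvalues of $\Sigma=\mathbb E(x_0x_0')$ are at least $\rho>0$.*

These are MM's assumptions, with two conventions of their proof made explicit. The constants, including $\zeta_0$, are uniform in $T$, as in their Lemmas 1 and 8. Mixing refers to the pair $(\eta_t,\varepsilon_t)$, as in their Lemma 7. Proposition 2 below shows that mixing of each sequence separately is not enough.

MM also require $\{\eta_t\}$ to be uncorrelated and the filters to decay geometrically. We need neither. Their GARCH specifications enter only through (A3), so they call for no separate argument.

## 3. Results

Take $p=q$. The adaLASSO estimator is

$$
\widehat\beta\in\arg\min_{\beta\in\mathbb R^n}\ \sum_{t=p+1}^T(y_t-\beta'x_t)^2+\lambda\sum_{j=1}^nw_j|\beta_j|,\qquad w_j=|\widehat\beta_{I,j}|^{-1}. \tag{2}
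$$

The initial estimator $\widehat\beta_I$ solves the same problem with unit weights and penalty $\lambda_I$. An infinite weight forces the coefficient to be zero.

The theorem holds for every choice of minimizers. In particular it covers MM's minimization over an open parameter set, because a minimizer of a convex function over an open set is a global minimizer. Let $\widehat\beta_{ols}\in\mathbb R^s$ be the least squares estimator that uses only the regressors in $S$.

**Theorem 1.** *Let (A1)–(A6) hold, with $\beta_{\min}>cs^{-1/2}$ for some $c>0$ and all large $T$. Suppose that, for some $0<\xi<1$,*

$$
p=q=o(T^{\xi/4}),\qquad s=o(T^{\xi/4}),\qquad s^{1/2}pd_z=o\big(T^{(d-1)(1-\xi)/4}\big), \tag{3}
$$

$$
\frac{(pd_z)^{1/d}\,T^{1/\bar d}}{\lambda_I}\to0,\qquad\frac{(pd_z)^{1/d}\,T^{1/\bar d-\xi/2}}{\lambda}\to0, \tag{4}
$$

$$
\frac{\lambda_Is^{3/2}}{T^{1-\xi/2}}\to0,\qquad\frac{\lambda s}{T^{1/2}}\to0. \tag{5}
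$$

*Then $\Pr[\operatorname{sign}(\widehat\beta)=\operatorname{sign}(\beta_0)]\to1$ and, uniformly over unit vectors $\delta\in\mathbb R^s$,*

$$
\sqrt T\,\delta'(\widehat\beta_S-\beta_{0,S})=\sqrt T\,\delta'(\widehat\beta_{ols}-\beta_{0,S})+o_p(1).
$$

For $d\ge2$ we have $1/\bar d=1/2$, so the rate conditions are exactly those of MM's Theorem 1. For $d=1$, condition (3) cannot hold.

For $1<d<2$, MM state (4) with $1/2$ in place of $1/\bar d$. The martingale moment bound in their Appendix A is not valid in this range, and Proposition 1 shows that their statement fails there. It does hold if $\|x_{tj}\varepsilon_t\|_2$ is uniformly bounded, as explained at the end of Appendix A.

## 4. Counterexamples

Neither example is needed for the proof of Theorem 1. In both, $p=q=d_z=s=1$, $z_t=\eta_t$, $x_t=(y_{t-1},z_t,z_{t-1})'$, and

$$
\lambda_I=T^{1/2}\log T,\qquad\lambda=T^{(1-\xi)/2}\log T.
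$$

These choices meet MM's rate conditions for all $d>1$ and $0<\xi<1$.

For the first example, fix $1<d<\nu<2$ and put $\xi=2-2/\nu$. Let $R_t,\omega_t,\tilde\omega_t$, $t\in\mathbb Z$, be mutually independent. The $\omega_t$ and $\tilde\omega_t$ are uniform on $\{-1,1\}$, and $R_t>0$ has $\Pr(R_t^2>x)=x^{-\nu}$ for $x\ge1$. Set

$$
\eta_t=R_t\omega_t,\qquad\varepsilon_t=R_t\tilde\omega_t,\qquad y_t=z_{t-1}+\varepsilon_t. \tag{6}
$$

**Proposition 1.** *Process (6) satisfies all of MM's assumptions and is jointly mixing, but $\Pr[\operatorname{sign}(\widehat\beta)=\operatorname{sign}(\beta_0)]\to0$.*

For the second example, let the $\varepsilon_t$ be independent standard normal variables, and let $\omega$ be a single uniform random sign independent of them. Set

$$
\eta_t=\omega\varepsilon_{t-1}/4,\qquad y_t=z_t+\varepsilon_t. \tag{7}
$$

**Proposition 2.** *If mixing is required only of $\{\eta_t\}$ and $\{\varepsilon_t\}$ separately, process (7) satisfies MM's assumptions for every $d$. Nevertheless, the relevant regressor is never selected.*

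## 5. Conclusions

Sign consistency and oracle efficiency of the adaLASSO in ARDL models follow from one moment lemma and one deterministic lemma. The argument keeps MM's rates when $d\ge2$, corrects them when $1<d<2$, and asks only absolute summability of the filters.

## Appendix A. Proof of Theorem 1

Let $N=T-p$ and

$$
G=\frac1N\sum_{t=p+1}^Tx_tx_t',\qquad g=\frac1N\sum_{t=p+1}^Tx_t\varepsilon_t,\qquad\mu_1=\frac{\lambda_I}{2N},\qquad\mu_2=\frac{\lambda T^{\xi/2}}{2N}.
$$

By (3), $d>1$, $N/T\to1$ and $n\le3pd_z$. We use Lemma 1 of Appendix B and Lemma 2 of Appendix C. The latter shows, in particular, that the constant $K$ of Lemma 1 can be chosen independently of $T$.

*Step 1: an event of high probability.* For any random variables, $\mathbb E\max_i|X_i|^r\le\sum_i\mathbb E|X_i|^r$. Hence Lemma 2 gives, for each fixed $1<r<d$,

$$
|g|_\infty=O_p\big(n^{1/d}T^{1/\bar d-1}\big),\qquad s|G-\Sigma|_\infty=O_p\big(sn^{2/r}T^{1/\bar r-1}\big).
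$$

The first rate is $o(\min(\mu_1,\mu_2))$ by (4). For the second, (3) gives

$$
sn^{2/d}=s^{1-1/d}(sn^2)^{1/d}=O\big(T^{(1-1/d)(1/2-\xi/4)}\big).
$$

Since $1-1/\bar d\ge(1-1/d)/2$, the second rate evaluated at $r=d$ is $O(T^{-(1-1/d)\xi/4})$. As $n$ grows at most polynomially, that rate still tends to zero for a fixed $r<d$ close enough to $d$. Thus, with probability tending to one,

$$
|g|_\infty\le\tfrac12\min(\mu_1,\mu_2),\qquad|G-\Sigma|_\infty\le\frac{\rho}{32s}. \tag{8}
$$

The rest of the proof is deterministic. Assume that (8) holds and that $T$ is large.

*Step 2: the weights.* Apply Lemma 1 with $\mu=\mu_1$ and all $\ell_j=\mu_1$. By (5),

$$
|\widehat\beta_I-\beta_0|_2\le K\sqrt s\,\mu_1=o\big(s^{-1}T^{-\xi/2}\big).
$$

Since $\beta_{\min}>cs^{-1/2}$ and $s=o(T^\xi)$, it follows that

$$
w_j\le2\sqrt s/c\le T^{\xi/2}\quad(j\in S),\qquad w_j>KsT^{\xi/2}\quad(j\notin S). \tag{9}
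$$

*Step 3: the signs.* Apply Lemma 1 with $\mu=\mu_2$ and $\ell_j=\lambda w_j/(2N)$. By (9), $\ell_j\le\mu_2$ on $S$ and $\ell_j>Ks\mu_2\ge\mu_2$ outside $S$. Therefore $\widehat\beta$ vanishes outside $S$ and, by (5),

$$
|\widehat\beta-\beta_0|_2\le K\sqrt s\,\mu_2=o(s^{-1/2}).
$$

This is smaller than $\beta_{\min}$, so all signs are correct.

*Step 4: the oracle property.* By (8), the smallest eigenvalue of the submatrix $G_{SS}$ is at least $\rho-s|G-\Sigma|_\infty\ge\rho/2$. The normal equations for $\widehat\beta_{ols}$ give

$$
G_{SS}(\widehat\beta_{ols}-\widehat\beta_S)=g_S-G_{SS}(\widehat\beta_S-\beta_{0,S}).
$$

Because $\widehat\beta$ vanishes outside $S$, the right-hand side is the vector $v_S$ in the first-order conditions (10) below. By (9) and (10), its entries are at most $\lambda\sqrt s/(cN)$ in absolute value. Hence

$$
\sqrt T\,|\widehat\beta_S-\widehat\beta_{ols}|_2\le\frac{2\lambda s\sqrt T}{c\rho N}\to0
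$$

by (5). The Cauchy–Schwarz inequality completes the proof. $\square$

Condition (4) was used only to bound $|g|_\infty$. Suppose that $1<d<2$ and that $\|x_{tj}\varepsilon_t\|_2$ is uniformly bounded. Orthogonality of martingale differences then gives $|g|_\infty=O_p(n^{1/2}T^{-1/2})$. Since $n^{1/2}\le n^{1/d}$, MM's version of (4) suffices in that case.

## Appendix B. Properties of the Weighted LASSO

Given penalties $\ell_j\in(0,\infty]$, let $\tilde\beta$ be any minimizer of

$$
\frac1{2N}\sum_{t=p+1}^T(y_t-\beta'x_t)^2+\sum_{j=1}^n\ell_j|\beta_j|.
$$

Put $u=\tilde\beta-\beta_0$ and $v=g-Gu$, so that $-v$ is the gradient of the quadratic term at $\tilde\beta$. The first-order conditions are

$$
|v_j|\le\ell_j\ \text{ for all }j,\qquad v_j=\ell_j\operatorname{sign}(\tilde\beta_j)\ \text{ if }\tilde\beta_j\ne0. \tag{10}
$$

**Lemma 1.** *Let (A6) hold, let $M\ge\max(1,|\Sigma|_\infty)$, and put $K=1+16M/\rho$. Suppose that, for some $\mu>0$,*

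$$
|g|_\infty\le\frac\mu2,\qquad|G-\Sigma|_\infty\le\frac\rho{32s},\qquad\max_{j\in S}\ell_j\le\mu\le\min_{j\notin S}\ell_j.
$$

*Then $|\tilde\beta-\beta_0|_2\le K\sqrt s\,\mu$, and $\tilde\beta_j=0$ whenever $\ell_j>Ks\mu$.*

*Proof.* For $j\in S$, (10) gives $u_jv_j\ge-\mu|u_j|$. For $j\notin S$ we have $u_j=\tilde\beta_j$, and (10) gives $u_jv_j\ge\mu|u_j|$. Therefore

$$
0\le u'Gu=u'g-u'v\le\frac\mu2|u|_1+\mu|u_S|_1-\mu|u_{S^c}|_1=2\mu|u_S|_1-\frac\mu2|u|_1.
$$

It follows that $|u|_1\le4|u_S|_1\le4\sqrt s\,|u|_2$, and then that

$$
\frac\rho2|u|_2^2\le\rho|u|_2^2-\frac\rho{32s}|u|_1^2\le u'Gu\le2\mu\sqrt s\,|u|_2.
$$

Hence $|u|_2\le4\sqrt s\,\mu/\rho\le K\sqrt s\,\mu$ and $|u|_1\le16s\mu/\rho$. Finally,

$$
|v|_\infty\le|g|_\infty+|G|_\infty|u|_1\le\frac\mu2+\Big(M+\frac\rho{32s}\Big)\frac{16s\mu}\rho\le Ks\mu.
$$

By (10), $\tilde\beta_j\ne0$ implies $\ell_j=|v_j|\le Ks\mu$. $\square$

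## Appendix C. A Moment Bound

We quote two classical inequalities. First, if $D_1,\dots,D_N$ are martingale differences and $1<r<\infty$, then

$$
\Big\|\sum_tD_t\Big\|_r\le C_r\Big\|\Big(\sum_tD_t^2\Big)^{1/2}\Big\|_r\le C_rN^{1/\bar r}\max_t\|D_t\|_r. \tag{11}
$$

The first bound is Burkholder's inequality (Hall and Heyde, 1980, Theorem 2.10). The second follows from Minkowski's inequality if $r\ge2$, and from subadditivity of $x^{r/2}$ if $r<2$.

Second, if $X$ is $\sigma(e_i:i\ge t)$-measurable, $m\ge0$ and $1\le r_1<r_2<\infty$, then

$$
\|\mathbb E_{t-m}X-\mathbb EX\|_{r_1}\le6\,\alpha_m^{1/r_1-1/r_2}\|X\|_{r_2}. \tag{12}
$$

See McLeish (1975, Lemma 2.1) or Davidson (1994, Theorem 14.2).

**Lemma 2.** *Let (A1)–(A5) hold and let $1<r<d$. Then, for all $i$ and $j$,*

$$
|\Sigma_{ij}|\le C,\qquad\|g_j\|_d\le CN^{1/\bar d-1},\qquad\|G_{ij}-\Sigma_{ij}\|_r\le CN^{1/\bar r-1},
$$

*where $C$ depends only on $r$ and the constants in the assumptions.*

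*Proof.* The value of $C$ may change from line to line. Composing the filters in (1) gives

$$
x_{tj}=\sum_{k\ge0}a_{jk}'e_{t-k},\qquad\sum_{k\ge0}|a_{jk}|_2\le\max\{\kappa_0,\ \zeta_0(1+\tilde\theta\kappa_0)\}. \tag{13}
$$

Since $\|a'e_t\|_{2d}\le2\sigma_0|a|_2$, we have $\|x_{tj}\|_{2d}\le C$. This proves the first bound. By (A3), the $x_{tj}\varepsilon_t$ are martingale differences, and they are bounded in $L^d$ by the Cauchy–Schwarz inequality. So (11) proves the second bound.

For the third, fix unit vectors $a,b$ and a lag $h\ge0$, and put

$$
U_t=a'e_t,\qquad V_t=b'e_{t-h},\qquad W_t=U_tV_t-\mathbb E(U_tV_t),\qquad\tau=\frac1{2r}-\frac1{2d}>0.
$$

We claim that, with $C$ independent of $h$,

$$
\|\mathbb E_{t-2m}W_t\|_r\le C\alpha_m^\tau\qquad(m\ge0). \tag{14}
$$

If $h\le m$, then $U_tV_t$ is bounded in $L^d$ and depends only on innovations dated $t-m$ or later. So (12) gives the bound $C\alpha_m^{2\tau}\le C\alpha_m^\tau$.

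If $h>m$, then $V_t$ is $\mathcal F_{t-m}$-measurable. As $\mathbb EU_t=0$, the Cauchy–Schwarz inequality and (12) give

$$
\|\mathbb E_{t-m}(U_tV_t)\|_r\le\|V_t\|_{2r}\,\|\mathbb E_{t-m}U_t\|_{2r}\le C\alpha_m^\tau.
$$

By Jensen's inequality, the same bound holds for $\|\mathbb E_{t-2m}(U_tV_t)\|_r$ and for $|\mathbb E(U_tV_t)|$. This proves (14).

Now let $D_{t,k}=\mathbb E_{t-k}W_t-\mathbb E_{t-k-1}W_t$. By (14) and Jensen's inequality, $\|D_{t,k}\|_r\le C\alpha_{\lfloor k/2\rfloor}^\tau$ and $W_t=\sum_{k\ge0}D_{t,k}$ in $L^r$. For fixed $k$, the $D_{t,k}$ are martingale differences in $t$ with respect to $\{\mathcal F_{t-k}\}$. Applying (11) for each $k$, over any $N$ consecutive dates, gives

$$
\Big\|\sum_tW_t\Big\|_r\le CN^{1/\bar r}\sum_{k\ge0}\alpha_{\lfloor k/2\rfloor}^\tau\le CN^{1/\bar r}. \tag{15}
$$

Finally, $\{e_t\}$ is weakly stationary by (A2)–(A4), so $\mathbb EG=\Sigma$. By (13),

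$$
x_{ti}x_{tj}=\sum_{k,l\ge0}(a_{ik}'e_{t-k})(a_{jl}'e_{t-l}),
$$

and the series converges absolutely in $L^d$. After centering and summing over $t$, the $(k,l)$ term is $|a_{ik}|_2|a_{jl}|_2$ times a sum of the form (15), with $h=|k-l|$. Therefore

$$
N\|G_{ij}-\Sigma_{ij}\|_r\le CN^{1/\bar r}\sum_{k,l\ge0}|a_{ik}|_2|a_{jl}|_2\le CN^{1/\bar r}.\qquad\square
$$

## Appendix D. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The $e_t$ are centered, independent and identically distributed, and they have $2d$ moments because $d<\nu$. Also $\mathbb E(\varepsilon_t\mid\eta_t)=0$, $\beta_0=(0,0,1)'$ and $\Sigma=\mathbb E(R_0^2)\operatorname{diag}(2,1,1)$. So the assumptions hold, and $G\to\Sigma$ in probability by Lemma 2.

Since $\varepsilon_t$ is independent of $(x_{t1},x_{t3})$, both $g_1$ and $g_3$ are averages of martingale differences with bounded variance. Hence they are $O_p(T^{-1/2})$. In contrast, $g_2$ is an average of the independent symmetric variables $R_t^2\omega_t\tilde\omega_t$, which have Pareto tails of index $\nu$. As $\xi/2=1-1/\nu$, the stable limit theorem (Feller, 1971, Section XVII.5) shows that $T^{\xi/2}g_2$ converges in law to a nondegenerate stable variable $Z$. In particular, $\Pr(Z=0)=0$.

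For the initial LASSO, (10) gives

$$
|G(\widehat\beta_I-\beta_0)-g|_\infty\le\lambda_I/(2N)=o(T^{-\xi/2}).
$$

So $T^{\xi/2}\widehat\beta_{I,2}$ converges in law to $Z/\mathbb E(R_0^2)$, and $\widehat\beta_{I,3}\to1$ in probability. Thus $w_2=O_p(T^{\xi/2})$ and $w_3=O_p(1)$.

If $\widehat\beta$ has the correct signs, then $\widehat\beta-\beta_0=(0,0,u_3)'$. Eliminating $u_3$ from (10) for $j=2$ and $j=3$ gives

$$
|g_2|\le\frac{\lambda w_2}{2N}+\frac{|G_{23}|}{G_{33}}\Big(|g_3|+\frac{\lambda w_3}{2N}\Big).
$$

The right-hand side is $O_p(T^{-1/2}\log T)=o_p(T^{-\xi/2})$. Since $\Pr(Z=0)=0$, the probability of this inequality tends to zero. $\square$

*Proof of Proposition 2.* Taken alone, each of $\{\eta_t\}$ and $\{\varepsilon_t\}$ is an independent, identically distributed Gaussian sequence. The variable $\varepsilon_t$ is independent of $(\omega,\varepsilon_{t-1},\varepsilon_{t-2},\dots)$, which gives the martingale property. Since $\mathbb E\omega=0$, the two sequences are uncorrelated at all lags, which gives (A4). The vector $x_t$ is an invertible linear image of the uncorrelated variables $(\varepsilon_{t-1},z_t,z_{t-1})$, which gives (A6).

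In every sample, however, $z_t=\omega(y_{t-1}-z_{t-1})/4$ for all $t$. Replacing a coefficient vector $(b_1,b_2,b_3)$ by

$$
(b_1+\omega b_2/4,\ 0,\ b_3-\omega b_2/4)
$$

therefore preserves the fitted values and lowers the $\ell_1$ norm by at least $|b_2|/2$. So every LASSO solution has $\widehat\beta_{I,2}=0$. This forces $\widehat\beta_2=0$, although $\beta_{02}=1$. $\square$
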